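# One Identity for Policy Collapse: A Short Proof of the Critical Dataset Size in Unsupervised RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

A model rewarded for agreeing with its own majority vote can end up giving one answer to every problem. Ding (2026) explained this in a mean-field model with $N$ problems, shared coupling $\lambda$ and initial shared bias $\delta$, and obtained a critical size $N_c\simeq\ln(1/\delta)/(\lambda^2G)$, where $G$ depends on the initial confidence. That derivation linearizes the dynamics and then assumes that answers flip when the linear estimate reaches order one. We give a complete proof that needs neither step. With confidence as the independent variable, the full dynamics take the form of a Bernoulli equation. One integration gives an exact identity, and both sides of the transition can be read from it. The identity also gives the next term of the law, $-\frac14\ln\ln(1/\delta)$, and applies unchanged to the kernel version of the model.

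## 1 Introduction

Unsupervised reinforcement learning with verifiable rewards (RLVR) often replaces the reference answer by the majority among $K$ sampled answers (Zuo et al., 2025). He et al. (2026) observed that such training can be stable on small datasets and collapse on large ones.

Ding (2026) traced this to a parameter shared by all problems. The main result of that paper has two parts, both expressed through the mean update $F$ of a single problem's logit. First, a shared perturbation grows exactly when the average slope $\langle F'\rangle$ is positive. Second, a balanced population with initial confidence $a_0$ collapses above the size

$$N_c\simeq\frac{\ln(1/\delta)}{\lambda^2G},\qquad G=\ln\frac{\max F}{F(a_0)}.$$

The first part takes one differentiation. The difficulty lies in the second, because answers flip only after the linear approximation has failed. A direct completion of Ding's argument would have to bound the linearization error, control its feedback on the confidence, and then follow a separate nonlinear phase up to the flip.

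**This paper.** We replace those three tasks by one exact calculation.

- **One identity.** Equation (6) holds all the way from the seed to the flip. A Gaussian bound on its one integral proves both survival and collapse (Section 4.3).
- **A sharper law.** The proof locates $\lambda^2N_cG$ up to a bounded error. The resulting correction accounts for most of the offset in Ding's numerical thresholds (Section 5).
- **Explicit hypotheses.** We use two properties of $F$. For Ding's default group size $K=3$, one formula verifies both for all three gradient estimators. Section 4.4 treats larger groups and names the one case in which this extension is incomplete.

Section 3 describes the drift, Section 4 proves the result, and Section 6 discusses its scope. No result of Ding (2026) is assumed.

## 2 Related Work

**The size threshold.** The model, the instability criterion, the formula for $N_c$ and the kernel version are all due to Ding (2026). The threshold is supported there by the linear argument above and by numerics. We know of no earlier proof of it.

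**Other analyses of majority-vote training.** He et al. (2026) prove sharpening toward the initial majority under stability assumptions. Ye et al. (2026) study a shared collapsed answer as an attracting state. Hwang and Hwang (2026) determine how much exploration prevents collapse on a single problem, and Hwang et al. (2026) compute the probability that a question locks into each answer. Our question is how the outcome depends on the number of problems.

**Slow passage through a bifurcation.** The substitution $m\mapsto m^{-2}$ is the classical solution of the cubic Bernoulli equation. Such equations are standard models of slowly swept bifurcations (Mandel and Erneux, 1987), where the fourth root of the sweep rate is a familiar scale (Berglund and Gentz, 2002). We apply the substitution to the full equation, keeping the whole remainder in the cubic coefficient, so no reduction to normal form is needed.

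## 3 The Drift of One Problem

**Setting.** A binary problem with logit $z$ answers $+$ with probability $p=\sigma(z)=1/(1+e^{-z})$ and $-$ with probability $q=1-p$. The learner draws $K\ge3$ answers and rewards those that match the majority, breaking ties at random. The advantage is the reward itself (REINFORCE), the reward minus its group mean, or that difference divided by the group standard deviation (GRPO).

The drift $F(z)$ is the expected policy gradient. It is a polynomial in $p$, odd in $z$, positive for $z>0$, and tends to $0$ at infinity (Appendix A.2).

**Two shape properties.** We need $F$ to have one peak and to fall more slowly on its far side.

- **(S1)** On $(0,\infty)$, $F'$ has a single zero $z^\star$, and $F''(z^\star)<0$. We write $F^\star=F(z^\star)$.
- **(S2)** For some $c_0>0$, we have $F(z^\star+m)-F(z^\star-m)\ge c_0m^3$ whenever $0\le m\le z^\star$.

For $K=3$, each estimator gives a positive multiple of $F=pq(p-q)=-\sigma''$. Applying $-\partial_a^2$ to

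$$\sigma(m+a)+\sigma(m-a)=1+\frac{\sinh m}{\cosh a+\cosh m}$$

gives

$$F(a+m)-F(a-m)=\frac{\sinh m\,(2+\cosh a\cosh m-\cosh^2a)}{(\cosh a+\cosh m)^3}.\tag{1}$$

Dividing by $2m$ and letting $m\to0$ yields $F'(a)=(2-\cosh a)/[2(1+\cosh a)^2]$. This is (S1), with $z^\star=\ln(2+\sqrt3)$. At $a=z^\star$ the numerator of (1) is $2\sinh m\,(\cosh m-1)\ge m^3$, which gives (S2).

## 4 The Collective Dynamics

We recall the model and its linear instability, prove the threshold, and then extend it.

### 4.1 Problems coupled by one parameter

In Ding's model the logits are $z_i=u_i+\lambda v$ for $i=1,\dots,N$, with $\lambda\ne0$. With step size $\eta$, and $\langle\cdot\rangle$ denoting the average over problems, the mean-field equations are

$$\dot u_i=\frac\eta NF(z_i),\qquad \dot v=\eta\lambda\langle F\rangle.\tag{2}$$

Since $F'$ is bounded, solutions are unique and exist for all time. If the initial logits are nonzero and symmetric about $0$, then $\langle F\rangle$ stays zero and each problem follows the *sharpening trajectory* $\dot z_i=\frac\eta NF(z_i)$.

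### 4.2 The average slope sets the growth of a shared shift

Differentiating the second equation of (2) in $v$ gives the first part of the result (error estimate in Appendix A.1). This step is essentially Ding's, and the proof of the threshold does not depend on it.

**Proposition 1 (Shared-mode instability).** *Along a sharpening trajectory, an infinitesimal common shift $w=\lambda\,\Delta v$ obeys*

$$\dot w=\eta\lambda^2\langle F'(z(t))\rangle\,w\tag{3}$$

*exactly when it is applied, and to leading order in $1/N$ on bounded time intervals. A shift applied at time $t$ thus has positive growth rate if and only if $\langle F'(z(t))\rangle>0$. When all $|z_i|$ equal $a(t)$, the condition is $a(t)<z^\star$.*

Since $\frac d{dt}\ln|F(z_i)|=\frac\eta NF'(z_i)$, equation (3) is solved by $w\propto\prod_i|F(z_i)|^{\lambda^2}$. Its largest logarithmic gain is therefore

$$\Lambda=\lambda^2N\,\sup_{t\ge0}\Big\langle\ln\frac{F(z_i(t))}{F(z_i(0))}\Big\rangle$$

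for any confidence profile. For a common initial confidence $a_0<z^\star$ this is $\lambda^2NG$, with $G=\ln[F^\star/F(a_0)]$.

### 4.3 One identity decides the outcome

Let $N$ be even. Start half of the problems at $a_0+\delta$ and half at $-a_0+\delta$, where $0<\delta<a_0$. The population *collapses* if every logit tends to $+\infty$. It *survives* if every logit keeps its sign and tends to infinity in absolute value.

**Theorem 2 (Critical dataset size).** *Assume (S1) and (S2), and let $0<a_0<z^\star$. Put*

$$k=1+\lambda^2N,\qquad A=\delta\,e^{kG}k^{1/4}.$$

*There are constants $c,C,\delta_0>0$, depending only on $F$ and $a_0$, such that for all $\delta<\delta_0$:*

1. *if $A\le c$, the population survives;*
2. *if $A\ge C$, the population collapses.*

*If instead $a_0>z^\star$ and $\delta\le a_0-z^\star$, the mean logit decreases at all times and the population survives for every $N$.*

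**Proof.** By uniqueness, each half keeps a common logit. Write these as $z_\pm=m\pm a$, so that $m$ is the mean logit and $a$ the confidence. In the time variable $\eta t/N$, equation (2) becomes

$$a'=\tfrac12\,[F(a+m)+F(a-m)],\qquad m'=\tfrac k2\,[F(a+m)-F(a-m)].\tag{4}$$

Equivalently, $z_\pm'=F(z_\pm)+(k-1)\langle F\rangle$. The line $m=0$ is invariant, so $m>0$ throughout.

Two events settle the outcome.

- If $m$ reaches $a$, then $z_+>z_-=0$. From then on $\langle F\rangle>0$ and $z_\pm'>F(z_\pm)\ge0$. Both logits tend to $+\infty$.
- If $a-m\ge z^\star$, then $\langle F\rangle<0$ by (S1). Hence $m'<0$ and $(a-m)'>F(a-m)$. The condition persists and $z_\pm\to\pm\infty$. This already proves the last claim of the theorem.

*The identity.* Let $b=z^\star+1$ and $D=\{a_0\le a\le b,\ 0\le m\le a\}$. On this compact set $a'>0$. The trajectory therefore reaches either $m=a$ or $a=b$, and until then we may use $a$ as the independent variable:

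$$\frac{dm}{da}=k\,\frac{F(a+m)-F(a-m)}{F(a+m)+F(a-m)}=k\Big[\frac{F'(a)}{F(a)}\,m+\rho(a,m)\,m^3\Big].\tag{5}$$

The second equality defines $\rho$, which does not depend on $k$ or $\delta$. The quotient is smooth and odd in $m$, so $\rho$ is continuous on $D$ by Taylor's theorem.

With $f=F/F^\star$, equation (5) says that $\frac d{da}(f^{2k}/m^2)=-2k\rho f^{2k}$. The initial value is $f(a_0)^{2k}/\delta^2=\sqrt k/A^2$, so

$$\frac{f(a)^{2k}}{m(a)^2}=\frac{\sqrt k}{A^2}-I(a),\qquad I(a)=2k\int_{a_0}^a\rho(x,m(x))\,f(x)^{2k}\,dx.\tag{6}$$

*The integral has size $\sqrt k$.* By (S1), $-\ln f(x)/(x-z^\star)^2$ extends to a positive continuous function on $[a_0,b]$. So $f^{2k}$ lies between two Gaussians of height $1$ and width of order $k^{-1/2}$, centered at $z^\star$.

The function $\rho$ is bounded on $D$, and (S2) gives $\rho(z^\star,m)\ge c_0/(2F^\star)$. By compactness, $\rho$ exceeds a positive constant on a strip of $D$ around $a=z^\star$. Outside that strip $f^{2k}$ is exponentially small in $k$. There are thus positive constants $C_1,c_1,k_0$ such that, for every path $m(x)$ in $D$,

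$$I(a)\le C_1\sqrt k\quad\text{for all }a\text{ and }k,\qquad I(b)\ge c_1\sqrt k\quad\text{for }k\ge k_0.$$

*Survival.* If $A^2\le1/(2C_1)$, the right side of (6) is at least $\sqrt k/(2A^2)$. Since $f\le1$, we get $m\le\sqrt2\,\delta e^{kG}\le\sqrt2A$. For small $A$ this is below $\min(a_0,1)$. The trajectory then reaches $a=b$ without a flip and with $a-m>z^\star$, so the population survives.

*Collapse.* If $A^2\ge1/c_1$ and $\delta$ is small, then $k\ge k_0$. The trajectory cannot stay in $D$ until $a=b$, since there the left side of (6) would be positive and the right side would not. It therefore reaches $m=a$, and the population collapses. ∎

The quantity $A$ increases with $N$. Solving $\ln A=O(1)$ as $\delta\to0$ gives

$$\boxed{\,N_c=\frac{\ln(1/\delta)-\frac14\ln\ln(1/\delta)+O(1)}{\lambda^2\,\ln[F^\star/F(a_0)]}\,}\tag{7}$$

Precisely, there are two values of the $O(1)$ term, independent of $\lambda$ and $\delta$, such that every $N$ below the first size survives and every $N$ above the second collapses. The leading term is Ding's law. The second term shows that the offset treated as bounded in that paper grows very slowly.

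### 4.4 Extensions

**The kernel model.** Ding also considers $\dot z=\frac\eta N\mathbf KF(z)$, where

$$\mathbf K=k_d'\mathbf I+k_u\mathbf 1\mathbf 1^\top+k_sss^\top$$

and $s$ lists the initial signs. Take $k_d'>0$ and $k_u>k_s\ge0$. The vectors $\mathbf 1$ and $s$ are eigenvectors of $\mathbf K$, so after rescaling time we obtain (4) with

$$k=\frac{k_d'+Nk_u}{k_d'+Nk_s}>1.$$

Theorem 2 holds with this $k$. If $k_s>0$, then $k<k_u/k_s$ for all $N$, so a small enough seed causes no collapse at any dataset size. This proves the existence of Ding's feature-protected regime.

**Larger groups.** Appendix A.2 proves (S1) for every $K\ge3$ and all three estimators. That suffices for Proposition 1, the formula for $\Lambda$, and both survival statements.

It also suffices for Ding's criterion that the shared mode grows to order one above $N_c$. Suppose $kG\ge(1+\gamma)\ln(1/\delta)$ with $\gamma>0$. Choose $0<\epsilon<\min(a_0,1)$ with $\epsilon^2z^\star\max_D|\rho|\le G\gamma/(1+\gamma)$. If $m\le\epsilon$ held until $a=z^\star$, dividing (5) by $m$ and integrating would give

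$$\ln\frac{m(z^\star)}\delta\ge\frac{kG}{1+\gamma}\ge\ln\frac1\delta,$$

a contradiction. So $m$ exceeds a level $\epsilon$ that is independent of $\delta$ and $N$.

Property (S2) turns this growth into collapse. Appendix A.2 proves it for every $K\ge3$ with REINFORCE or the mean baseline, and for GRPO with $K=3,4$. We have not proved (S2) for GRPO with $K\ge5$, so in that case the collapse statement is conditional on it.

**A single peak is not enough.** Some condition like (S2) is necessary. Suppose a drift satisfies (S1), but $F(z^\star+m_1)<F(z^\star-m_1)$ for some $m_1\in(0,z^\star)$. Then $F(a+m_1)<F(a-m_1)$ for all $a\ge z^\star$ by (S1), and for slightly smaller $a$ by continuity. For $a_0>m_1$ close to $z^\star$ and $\delta<m_1$, the mean logit never crosses $m_1$. No answer flips, however large $N$ is.

## 5 Comparison with the Published Thresholds

Ding (2026, Appendix A.4) tabulates the critical value of $\Lambda=\lambda^2NG$ in the noise-free model with $K=3$. Reading the seed there as the initial common shift, we convert two columns of that table by

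$$\ln A=\ln\delta+\Lambda+G+\tfrac14\ln(1+\Lambda/G).$$

| $a_0$ | 0.1 | 0.3 | 0.5 | 0.8 | 1.1 | 1.25 |
|---|---|---|---|---|---|---|
| $\ln(\delta e^\Lambda)$, $\delta=10^{-2}$ | −2.36 | −1.38 | −1.01 | −0.86 | −1.11 | −1.62 |
| $\ln(\delta e^\Lambda)$, $\delta=10^{-6}$ | −2.50 | −1.56 | −1.23 | −1.12 | −1.41 | −1.97 |
| $\ln A$, $\delta=10^{-2}$ | −0.13 | −0.04 | 0.03 | 0.10 | 0.15 | 0.18 |
| $\ln A$, $\delta=10^{-6}$ | 0.02 | 0.07 | 0.10 | 0.14 | 0.17 | 0.17 |

At these thresholds $\delta e^\Lambda$ varies by a factor of about five, while $A$ stays between about $0.9$ and $1.2$. This check plays no part in the proof.

## 6 Discussion

**Why the proof is short.** Using the actual confidence as the independent variable removes the need to compare perturbed and unperturbed trajectories. Passing to $m^{-2}$ then collects every nonlinear effect in one integral. The weight $f^{2k}$ concentrates that integral at $z^\star$, so its order of magnitude does not depend on the unknown path.

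**Limitations.** Theorem 2 concerns the mean-field equations for a homogeneous binary population, with the seed $\delta$ as an input. We do not derive the seed from minibatch noise, and we do not prove collapse thresholds for heterogeneous or many-answer populations. Ding (2026) supports those extensions by approximate arguments and simulation. Collapse under GRPO with $K\ge5$ remains conditional on (S2).

**Conclusion.** The critical dataset size is where the two terms on the right of (6) balance. One is set by the seed and its linear amplification, and the other by the asymmetry of the drift around its peak.

## A Derivations

### A.1 The linear growth rate

Apply the shift at time $t_0$, and let $\xi_i$ be the variation of $u_i$. Differentiating (2) gives

$$\dot w=\eta\lambda^2\langle F'(z_i)(w+\xi_i)\rangle,\qquad\dot\xi_i=\frac\eta NF'(z_i)(w+\xi_i),\qquad\xi_i(t_0)=0.$$

So (3) is exact at $t_0$. Fix $\eta$, $\lambda$ and the length of the time interval. Since $F'$ is bounded, Grönwall's inequality gives $|w|+\max_i|\xi_i|=O(|w(t_0)|)$ uniformly in $N$. The second equation then gives $\xi_i=O(|w(t_0)|/N)$, which bounds the error in (3). The homogeneous criterion follows from (S1), because $F'$ is even. ∎

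### A.2 The shape of the drift for any group size

Beyond the formula for $F$, this appendix is needed only for $K>3$. Write $x=pq$ and $\tau=p-q$. With primes denoting $d/dz$, we have $x'=-\tau x$, $\tau'=2x$ and $\tau^2=1-4x$.

**The drifts.** The gradient estimate is the group average of advantage times score. The score is $q$ for answer $+$ and $-p$ for answer $-$. With a baseline, conditioning on the number $j$ of $+$ answers gives

$$F=\sum_{j=0}^Kh_j\binom Kjp^jq^{K-j},\qquad h_j=\operatorname{sgn}(2j-K)\Big(\frac{j(K-j)}{K^2}\Big)^r,\tag{8}$$

where $r=1$ for the mean baseline and $r=\frac12$ for GRPO. For REINFORCE, conditioning on one sample gives

$$F=\tfrac x2\,\mathbb E[\operatorname{sgn}(S+1)+\operatorname{sgn}(S-1)],\tag{9}$$

where $S$ is the vote margin among the other $K-1$ samples.

Pairing each outcome with its mirror image shows that $F$ is odd and positive for $z>0$. Each drift is divisible by $x$, so it vanishes at infinity. For $K=3$, and for GRPO with $K=4$, these formulas are positive multiples of $x\tau$, which Section 3 covers.

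**Property (S1) for GRPO.** Differentiating (8) gives

$$F'=Kpq^K\sum_{j=0}^{K-1}(h_{j+1}-h_j)\binom{K-1}je^{jz}.$$

The coefficients have sign pattern $-,+,-$. By Descartes' rule of signs, $F'$ has at most two real zeros, counted with multiplicity. A positive maximum $z^\star$ and its mirror image supply two. They are therefore the only zeros, and both are simple.

**Both properties for the other estimators.** Let $M_l$ be the expected sign of the margin of $l$ votes. Discarding a random vote from an even group breaks a tie at random and preserves any strict majority, so $M_{2n+2}=M_{2n+1}$. Two extra votes change an odd majority only if both oppose a margin of one. This gives $M_{2j+1}-M_{2j-1}=\binom{2j}j\tau x^j$, and hence

$$M_{2n+1}=\tau\sum_{j=0}^n\binom{2j}jx^j,\qquad M_{2n+1}'=(4n+2)\binom{2n}nx^{n+1},$$

where the derivative telescopes.

By (8) and (9), $F$ is a positive multiple of $xB$, where:

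- $B=M_{K-2}$ for the mean baseline;
- $B=M_{K-1}$ for REINFORCE with odd $K$;
- $B=M_{2n+1}-\frac12\binom{2n+1}n\tau x^n=\frac1KM_{2n+1}+\frac{K-1}KM_{2n-1}$ for REINFORCE with $K=2n+2$.

In each case, for some $n\ge0$, we have $B=\tau\sum_{j=0}^nd_jx^j$ with all $d_j>0$, and $B'=\alpha x^n+\beta x^{n+1}$ with $\alpha,\beta\ge0$. Therefore

$$V:=\frac{F''}F=1-6x+\frac{B''-2\tau B'}B=1-6x-\frac{(n+2)\alpha+(n+3)\beta x}{\sum_{j=0}^nd_jx^{j-n}}.$$

The last fraction is nondecreasing in $x$, and $x'<0$ for $z>0$. Thus $V'>0$ on $(0,\infty)$.

If $F''(z)\ge0$ at some $z>0$, then $F$ is convex beyond $z$. Since $F$ is positive and tends to $0$, this forces $F'(z)<0$. Every positive critical point is thus a nondegenerate maximum, so there is exactly one. This is (S1).

For (S2) we use Sturm's Wronskian comparison. Put $F_\pm(m)=F(z^\star\pm m)$ and $W=F_-\,\partial_mF_+-F_+\,\partial_mF_-$. Then $W(0)=0$, and for $0<m<z^\star$,

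$$\partial_mW=F_+F_-\,[V(z^\star+m)-V(z^\star-m)]>0.$$

So $F_+/F_-$ increases from $1$, and $F_+>F_-$ on $(0,z^\star]$. As $m\to0$, the ratio $(F_+-F_-)/m^3$ tends to $F'''(z^\star)/3=V'(z^\star)F^\star/3>0$. It therefore has a positive minimum on $[0,z^\star]$, which is (S2). ∎
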